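# Learning-Augmented Graph $k$-Clustering in Near-Linear Time and from Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Shin showed that cluster labels with error rate $\alpha$ in every cluster give a $(1+O(\alpha^{1/q}))$-approximation for $k$-median ($q=1$) and $k$-means ($q=2$) on graphs. Their algorithm searches the whole graph once for each label, and one badly predicted cluster voids its guarantee. We remove both limitations.

First, we obtain the ratio $1+\varepsilon+O(\alpha^{1/q})$ in time $m\cdot\mathrm{poly}(\log n/\varepsilon)$ on graphs with $n$ vertices and $m$ edges, for every $k$ and without knowing $\alpha$. This cannot be done label by label: under SETH, finding a $(2^q-\delta)$-approximate center for each label takes $m^{2-o(1)}$ time.

Second, suppose the predictor mislabels $N$ vertices in any pattern, possibly erasing whole clusters and inventing others. We obtain cost $(1+\varepsilon)\mathrm{OPT}$ plus a constant times the cost of the $N$ most expensive vertices of the optimal solution. This takes near-linear time plus $O(\log^2 n)$ calls to any constant-factor algorithm that uses no predictions.

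## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of distances, or of squared distances, from the data to the nearest center. Neither has an approximation scheme in general metrics unless P = NP. For $k$-median with specified candidate centers the threshold is $1+2/e$ (OpenAI, 2026a), and for metric $k$-means a ratio of $4.9+\varepsilon$ is known (Anand et al., 2026).

When the metric is given by a large sparse graph, computing distances is itself the bottleneck. Thorup (2005) gave a constant-factor approximation for graph $k$-median in near-linear time. Fast algorithms for other powers of the distance were developed by Dupré la Tour and Saulpic (2024), Jiang et al. (2025) and Forster et al. (2026). All of them lose at least a constant factor.

Learning-augmented algorithms avoid this loss by using a predicted cluster label for each point (Ergun et al., 2022; Gamlath et al., 2022; Nguyen et al., 2023). In Euclidean space, Ergun et al. obtained nearly optimal cost in nearly linear time, and later work has continued to study running time (Huang et al., 2025; Cheng et al., 2026). Fan and Shin (2025) carried the approximation guarantee over to graphs. Two limitations remain:

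1. **Running time.** Their algorithm finds the best center of each label among all vertices. A direct implementation uses all-pairs shortest paths. Sampling (Indyk, 1999) still leaves a full shortest-path computation for each of the $k$ labels.
2. **Accuracy on every cluster.** Every label must have high precision and high recall. In particular, a cluster with fewer than $1/\alpha$ points must be predicted perfectly.

This paper makes three contributions.

1. **Near-linear time (Theorem 3.1).** We obtain a $(1+\varepsilon+O(\alpha^{1/q}))$-approximation in time $m\cdot\mathrm{poly}(\log n/\varepsilon)$, for every fixed power $q$. The bound does not depend on $k$ or on the edge lengths. The case $\alpha=0$ is of independent interest: it performs a step of Lloyd's algorithm on a graph, up to a factor $1+\varepsilon$, in near-linear time.
2. **Arbitrary predictors (Theorem 4.1).** With $N$ wrong labels in total, we obtain cost $(1+\varepsilon)\mathrm{OPT}+O(\mathrm{Top}(N))$, where $\mathrm{Top}(N)$ is the sum of the $N$ largest vertex costs in the optimal solution. The algorithm does not know $N$. To our knowledge, this is the first nearly optimal guarantee in terms of the total number of adversarial label errors.
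3. **Hardness of working label by label (Theorem 5.1).** Under the Strong Exponential Time Hypothesis (SETH), no truly subquadratic algorithm gives every label a center with ratio below $2^q$. A random member of the label already achieves $2^q$.

The closest result to the second contribution that we know is the recovery theorem of OpenAI (2026b). It starts from centers that accurately represent all but logarithmically many clusters, and it reaches the ratio $1+2/e+\varepsilon$.

### High-level Idea

The lower bound applies when each label must be served by its own center. A clustering only has to serve each vertex by *some* center, and we exploit this difference.

Suppose all labels have similar cost. Sample $\eta k$ *landmarks* with probability proportional to degree. As in the distance oracles of Thorup and Zwick (2005), a shortest-path search that stops at the first landmark scans $O(m/(\eta k))$ edges in expectation. If that landmark is a center, stopping loses nothing, since no farther center could serve the source better. So a label that needs an unopened landmark gives up its own center to open it. At most $\eta k$ labels do this. Every other label computes its best center *given the landmarks* from a few short searches.

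Landmarks interfere with the usual defense against wrong labels, which is to discard the most expensive vertices. If landmarks serve the correct vertices moderately well, the label may spend its center on the wrong ones. We prevent this with a small penalty on the distance from the center to the landmarks.

For an arbitrary predictor, we must also decide which labels to abandon. We encode this decision as an auxiliary clustering instance whose optimum is only $O(\mathrm{Top}(N))$. A constant-factor approximation of that instance is therefore accurate enough.

## 2 Preliminary

### 2.1 Problem Definition

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and nonnegative edge lengths. Let $d$ be its shortest-path distance. Fix an integer $q\ge1$. The goal is to find $C\subseteq V$ with $|C|\le k$ that minimizes $\sum_{x\in V}d(x,C)^q$.

Arithmetic operations have unit cost. Hidden constants and the degrees of polynomials depend only on $q$, and we do not optimize them. "With high probability" means with probability $1-O(1/n)$.

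### Useful Notations

- $\mathrm{cost}(X,C)=\sum_{x\in X}d(x,C)^q$ and $\mathrm{opt}(X)=\min_{c\in V}\mathrm{cost}(X,c)$.
- $B(a,r)=\{v\in V: d(a,v)\le r\}$.
- For a nonempty multiset $X$, a function $f\ge0$ and weights $w\in[0,1]^X$,
$$\|f\|_w=\Big(\frac1{|X|}\sum_{x\in X}w_xf(x)^q\Big)^{1/q}.$$
We write $\|f\|_M$ when $w$ is the indicator of $M\subseteq X$.
- For a trimming level $\beta$, let $\mathrm{trim}_X(f)=\min\{\|f\|_w:\sum_xw_x\ge(1-\beta)|X|\}$.

The minimum in the last definition discards the largest $\beta$ fraction of the values. Hence, if $p_X(u)$ is the fraction of $X$ on which $f^q>u$, then
$$\mathrm{trim}_X(f)^q=\int_0^\infty\max\{p_X(u)-\beta,0\}\,du.\tag{1}$$

### Learning-Augmented Setting

The predictor supplies a partition $P_1,\dots,P_k$ of $V$. The algorithms ignore empty parts.

We compare against an unknown *reference clustering* $P_1^*,\dots,P_k^*$ with centers $c_1^*,\dots,c_k^*$. Write $d^*(x)=d(x,c_i^*)$ for $x\in P_i^*$, and put $\mathrm{OPT}_i=\mathrm{cost}(P_i^*,c_i^*)$ and $\mathrm{OPT}=\sum_i\mathrm{OPT}_i$. The intended reference is an optimal or nearly optimal clustering, but our results hold for every partition and every choice of centers.

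We use two measures of error.

- The predictor has *error rate* $\alpha$ if $|P_i\cap P_i^*|\ge(1-\alpha)\max\{|P_i|,|P_i^*|\}$ for every $i$. This is the model of Fan and Shin.
- The predictor *makes at most $N$ errors* if $\sum_i|P_i\setminus P_i^*|\le N$, where $N\le n$. We write $\mathrm{Top}(N)$ for the sum of the $N$ largest values of $d^*(x)^q$.

### Known Tools

**Distance oracle** (Thorup and Zwick, 2005). In expected time $m\cdot\mathrm{polylog}\,n$ one can build an oracle that returns, in time $O(\log n)$, an estimate $\tilde d(u,v)$ with $d(u,v)\le\tilde d(u,v)\le\kappa\,d(u,v)$. Here $\kappa=O(\log n)$.

**DKW inequality** (Massart, 1990). The empirical distribution function of $s$ independent real samples is uniformly within $\zeta$ of the true one, except with probability $2e^{-2s\zeta^2}$.

## 3 Near-Linear-Time $k$-Clustering Algorithm

**Comparison with Prior Work.** Nguyen et al. (2023) and Fan and Shin (2025) estimate each center from its own label, using trimmed costs. We keep trimming, but let labels share centers. Truncating searches at random vertices is due to Thorup and Zwick (2005), and related structures appear in the clustering algorithms of Forster et al. (2026). The new ingredients are the rule that opens landmarks within the budget of $k$ centers and the penalized objective.

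For $a\in P_i$ and $\delta\in(0,1/8]$, let $\rho_\delta(a)$ be the least $\rho$ such that $\{x\in P_i:\tilde d(a,x)\le\rho\}$ has at least $(1-2\delta)|P_i|$ elements. Let $Q_\delta(a)$ be this set. Note that $Q_\delta(a)\subseteq B(a,\rho_\delta(a))$.

A *request* is a triple $(Q,a,\lambda)$ consisting of a nonempty set $Q\subseteq V$, an *anchor* $a\in V$ and a *scale* $\lambda\ge0$. Its *weight* is $W=|Q|\lambda^q$.

**Algorithm 1: Learning-augmented $k$-clustering**

1. Build the distance oracle.
2. For $\delta=2^{-3},2^{-4},\dots$, down to the first value that is at most $\varepsilon^q$:
   - For each label $i$, draw $\lceil3\log_2n\rceil$ uniform vertices of $P_i$. Let $a_i$ be one that minimizes $\rho_\delta$.
   - Run Algorithm 2 on the requests $(Q_\delta(a_i),a_i,\rho_\delta(a_i))$ with $\beta=2\delta$ and $\eta=\varepsilon\delta/\kappa^q$.
3. Return the cheapest solution found.

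**Algorithm 2: Landmarks**

*Input:* requests $(Q_j,a_j,\lambda_j)$ with disjoint sets $Q_j$, and parameters $\beta\in[0,1/4]$ and $\eta\in(0,1)$.

1. Renumber the requests so that $W_1\ge W_2\ge\cdots$. Set $C=\emptyset$.
2. Draw landmarks $v_1,v_2,\dots$ independently, with probability proportional to degree. Let $t_j$ be the largest power of two that is at most $\eta j$, with $t_j=0$ if $\eta j<1$. Put $T_j=\{v_1,\dots,v_{t_j}\}$.
3. For each distinct $T_j$ and every vertex $v$, compute $d(v,T_j)$ and a nearest landmark $\ell_j(v)$. We use $d(v,\emptyset)=\infty$.
4. For $j=1,2,\dots$, apply the first rule that fits:
   - If $\lambda_j=0$, add $c_j=a_j$ to $C$.
   - If $d(a_j,T_j)\le4\lambda_j$ and some entry of the list $\ell_j(a_j),(\ell_j(x))_{x\in Q_j}$ is not in $C$, add the first such entry. Call request $j$ *spent*.
   - Otherwise, add $c_j=\mathrm{GetCenter}(j)$.
5. Return $C$.

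For request $j$, define
$$b(v)=\min\{d(v,T_j),4\lambda_j\},\qquad f_c(v)=\min\{b(v),d(v,c)\},$$
$$\Phi_X(c)=\mathrm{trim}_X(f_c)+\beta^{1/q}\,b(c).$$
Both $b$ and $f_c$ are nonnegative and 1-Lipschitz.

**Algorithm 3: GetCenter$(j)$**

1. Draw a multiset $X$ of $s=\lceil3\eta^{-2q}\ln n\rceil$ independent uniform vertices of $Q_j$.
2. From each $x\in X\cup\{a_j\}$, run Dijkstra's algorithm on the open ball $\{v:d(x,v)<b(x)\}$.
3. Among the vertices $c$ with $f_c(a_j)\le2\lambda_j$, return one that minimizes $\Phi_X(c)$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$, Algorithm 1 runs in expected time $m\cdot\mathrm{poly}(\log n/\varepsilon)$ and returns a set $C$ of at most $k$ centers. If the predictor has error rate $\alpha\le1/8$, then with high probability*
$$\mathrm{cost}(V,C)\le\big(1+O(\varepsilon)+O(\alpha^{1/q})\big)\,\mathrm{OPT}.$$

For $\alpha>1/8$, a bound of this form is a constant-factor guarantee, which needs no predictor. Taking the predicted partition itself as the reference, and rescaling $\varepsilon$, gives the following.

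**Corollary 3.2 (Lloyd step).** *Given any partition $P_1,\dots,P_k$ of $V$, one can find in expected time $m\cdot\mathrm{poly}(\log n/\varepsilon)$ a set $C$ of at most $k$ centers such that, with high probability, $\mathrm{cost}(V,C)\le(1+\varepsilon)\sum_i\mathrm{opt}(P_i)$.*

### 3.1 Proof of Theorem 3.1

We first analyze Algorithm 2. The lemma does not assume $Q_j\subseteq B(a_j,\lambda_j)$, which will matter in Section 4.

**Lemma 3.3.** *Algorithm 2 opens at most one center per request and runs in expected time $m\cdot\mathrm{poly}(\log n/\eta)$. Its output has the following properties.*

*(a) $d(a_j,C)\le4\lambda_j$ for every $j$.*

*(b) The spent requests have total weight at most $\eta\sum_jW_j$.*

*(c) If $j$ is not spent, then $d(x,C)\le f_{c_j}(x)$ for all $x\in Q_j\cap B(a_j,\lambda_j)$.*

*(d) With high probability, for every unspent $j$ and every vertex $c^*$, there is a vertex $o\in B(a_j,2\lambda_j)$ such that*
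$$\Phi_{Q_j}(c_j)\le\Phi_{Q_j}(o)+8\eta\lambda_j\quad\text{and}\quad d(x,o)\le d(x,c^*)\ \text{ for all }x\in B(a_j,\lambda_j).$$

*Proof.* If $\lambda_j=0$, then (a), (c) and (d) hold with $o=c_j=a_j$. For these parts we therefore assume $\lambda_j>0$, and we drop the index $j$.

(a) If $d(a,T)\le4\lambda$, then $\ell(a)\in C$ after the request is processed, because $\ell(a)$ is first on the list. Otherwise $b(a)=4\lambda$, and the condition $f_c(a)\le2\lambda$ gives $d(a,c)\le2\lambda$.

(b) Let $n_j$ be the number of spent requests among the first $j$. Each of them opens a new element of $T_j$, so $n_j\le\eta j$. Append a zero to the sequence of weights. Then
$$\sum_{j\text{ spent}}W_j=\sum_jn_j(W_j-W_{j+1})\le\eta\sum_jj\,(W_j-W_{j+1})=\eta\sum_jW_j.$$

(c) We have $f_c(x)\le f_c(a)+\lambda\le3\lambda$, so the cap $4\lambda$ is not attained. Thus either $f_c(x)=d(x,c)$, or $f_c(x)=d(x,T)\le3\lambda$. In the second case $d(a,T)\le4\lambda$, and $\ell(x)\in C$ because the request is not spent.

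(d) Condition on the landmarks. Each $f_v$ takes values in $[0,4\lambda]$. By (1) and the DKW inequality with $\zeta=\eta^q$,
$$|\mathrm{trim}_X(f_v)^q-\mathrm{trim}_Q(f_v)^q|\le(4\eta\lambda)^q$$
except with probability $2n^{-6}$. This implies $|\Phi_X(v)-\Phi_Q(v)|\le4\eta\lambda$. Take a union bound over all vertices $v$ and the at most $n$ requests.

Every $o\in B(a,2\lambda)$ is eligible in step 3 of GetCenter, so $\Phi_Q(c)\le\Phi_Q(o)+8\eta\lambda$. If $c^*\in B(a,2\lambda)$, take $o=c^*$. Otherwise take $o=a$, since then $d(x,c^*)>\lambda\ge d(x,a)$ for all $x\in B(a,\lambda)$.

*Running time.* There are $O(\log n)$ distinct sets $T_j$, and each needs one multi-source shortest-path computation. The lists in step 4 have total length $O(n)$.

Fix a source $x$, and list the $2m$ half-edges in order of the distance from $x$ to their endpoint. Each landmark is the endpoint of a uniformly random half-edge. All half-edges at vertices $v$ with $d(x,v)<d(x,T_j)$ precede the first sampled one. The expected total degree of the searched ball is therefore at most
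$$\frac{2m}{t_j+1}\le\frac{4m}{\eta j}.$$
The sources can be drawn in advance, independently of the landmarks. So all searches together scan $O(sm\log n/\eta)$ edges in expectation.

For a source $x$, we have $f_c(x)=d(x,c)$ if $c$ lies in the ball of $x$, and $f_c(x)=b(x)$ otherwise. A vertex outside all the balls is eligible only if $b(a)\le2\lambda$. In that case $\ell(a)$ has the same values at all sources and has penalty zero. It therefore suffices to evaluate the vertices in the balls and $\ell(a)$, when it exists. Each evaluation takes time $O(s\log s)$. ∎

The next lemma shows that a near-minimizer of $\Phi_Q$ is good for every large subset of $Q$. The penalty cancels whatever the center can gain on the vertices outside that subset.

**Lemma 3.4.** *Let $\beta\le1/4$ and $\sigma=\beta^{1/q}$. Let $M\subseteq Q$ with $|M|\ge(1-\beta)|Q|$. Suppose $\Phi_Q(c)\le\Phi_Q(o)+\xi$ with $\xi\ge0$, and put $r=\|d(\cdot,o)\|_M$. Then*
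$$\|f_c\|_M\le(1+O(\sigma))\,r+O(\xi).$$

*Proof.* All norms are normalized by $|Q|$. Write $f=f_c$ and $g=f_o$, and put
$$D=f(o)=\min\{b(o),d(o,c)\},\qquad D'=g(c)=\min\{b(c),d(o,c)\}.$$

If $g(x)=b(x)$, then $f(x)\le g(x)$. Otherwise $g(x)=d(x,o)$, and $f(x)\le g(x)+D$ because $f$ is 1-Lipschitz. Together with the symmetric argument, this gives
$$f\le g+D,\qquad g\le f+D'.\tag{2}$$

We also have
$$b(o)-b(c)\le D,\qquad b(o)-b(c)\le2D-D'.\tag{3}$$
The first inequality holds because $b$ is nonnegative and 1-Lipschitz. It implies the second when $D'\le D$. When $D'>D$, we have $D<d(o,c)$, so $D=b(o)$ and $b(o)-b(c)\le D-D'$.

Let $w$ attain $\mathrm{trim}_Q(f)$. The hypothesis reads
$$\|f\|_w\le\mathrm{trim}_Q(g)+\sigma\,(b(o)-b(c))+\xi.\tag{4}$$

*Bounding $D$.* Since $\mathrm{trim}_Q(g)\le\|g\|_M\le r$, inequalities (3) and (4) give
$$\|f\|_w\le r+\sigma D+\xi.\tag{5}$$
Every $x$ satisfies $D\le f(x)+d(x,o)$, and $\sum_{x\in M}w_x\ge(1-2\beta)|Q|\ge|Q|/2$. Minkowski's inequality, with the weights $w$ restricted to $M$, yields
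$$2^{-1/q}D\le\|f\|_w+r\le2r+\sigma D+\xi.$$
As $\sigma\le4^{-1/q}$, we obtain $D=O(r+\xi)$.

*Removing the vertices outside $M$.* Let $\hat g$ equal $g$ on $M$ and $f$ on $Q\setminus M$. By (2) and $|Q\setminus M|\le\beta|Q|$,
$$\mathrm{trim}_Q(g)\le\|g\|_w\le\|\hat g\|_w+\sigma D'.$$
Insert this and the second inequality of (3) into (4). The terms with $D'$ cancel, leaving $\|f\|_w\le\|\hat g\|_w+\tau$, where $\tau=2\sigma D+\xi$. By convexity of $u\mapsto u^q$ and by (5),
$$\frac1{|Q|}\sum_{x\in M}w_x\big(f(x)^q-g(x)^q\big)=\|f\|_w^q-\|\hat g\|_w^q\le q\tau(r+\tau)^{q-1}.\tag{6}$$

*Restoring the trimmed vertices.* By (2), we have $f(x)^q\le w_xf(x)^q+(1-w_x)(g(x)+D)^q$. Also $\sum_x(1-w_x)\le\beta|Q|$. Minkowski's inequality and (6) now give
$$\begin{aligned}\|f\|_M&\le\Big(\frac1{|Q|}\sum_{x\in M}\big[w_xf(x)^q+(1-w_x)g(x)^q\big]\Big)^{1/q}+\sigma D\\&\le\big(r^q+q\tau(r+\tau)^{q-1}\big)^{1/q}+\sigma D\\&\le r+2\tau+\sigma D.\end{aligned}$$
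The last expression equals $r+5\sigma D+2\xi$, and $D=O(r+\xi)$. ∎

To handle the vertices that a label misses, we use a version of Lemma 3.2 of Fan and Shin for a set of centers.

**Lemma 3.5.** *Let $\emptyset\ne M\subseteq H$ with $|H\setminus M|\le\theta|M|$. If $\mathrm{cost}(M,C)\le\mathrm{cost}(M,c)+e$ with $e\ge0$, then*
$$\mathrm{cost}(H,C)\le(1+2\theta^{1/q})^q\,(\mathrm{cost}(H,c)+e).$$

*Proof.* Put $Y=\mathrm{cost}(H,c)+e$. Applying Minkowski's inequality to $d(c,C)\le d(x,c)+d(x,C)$ over $x\in M$ gives $|M|^{1/q}d(c,C)\le2Y^{1/q}$. On $H\setminus M$, use $d(x,C)\le d(x,c)+d(c,C)$. Then
$$\begin{aligned}\mathrm{cost}(H,C)^{1/q}&\le\big(\mathrm{cost}(M,C)+\mathrm{cost}(H\setminus M,c)\big)^{1/q}+|H\setminus M|^{1/q}d(c,C)\\&\le(1+2\theta^{1/q})Y^{1/q}.\end{aligned}$$
∎

**Lemma 3.6.** *Suppose $|P_i\setminus P_i^*|\le\delta|P_i|$, and put $h_i=(\mathrm{OPT}_i/(\delta|P_i|))^{1/q}$. Then at least $(1-2\delta)|P_i|$ vertices of $P_i$ lie in $B(c_i^*,h_i)$. Moreover, $\rho_\delta(a)\le\kappa\,(h_i+d(a,c_i^*))$ for every $a\in P_i$.*

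*Proof.* By Markov's inequality, at most $\delta|P_i|$ vertices of $P_i^*$ lie outside the ball. This proves the first claim. Every $x$ in the ball has $\tilde d(a,x)\le\kappa(d(a,c_i^*)+h_i)$, which proves the second. ∎

*Proof of Theorem 3.1.* The running time follows from Lemma 3.3, since one shortest-path computation evaluates a solution.

Consider the smallest $\delta\ge\alpha$ that the algorithm tries. It satisfies $\delta\le\max\{2\alpha,\varepsilon^q\}$. Let $(Q_i,a_i,\lambda_i)$ be the request of label $i$. By Lemma 3.6, with high probability every label draws a vertex of $B(c_i^*,h_i)$. Then $\lambda_i\le2\kappa h_i$, and so
$$\eta\sum_iW_i\le\eta\,(2\kappa)^q\,\mathrm{OPT}/\delta=O(\varepsilon)\,\mathrm{OPT}.\tag{7}$$

Put $M_i=Q_i\cap P_i^*$. We have $|Q_i\setminus M_i|\le\delta|P_i|\le\beta|Q_i|$. Also $|M_i|\ge(1-3\delta)\max\{|P_i|,|P_i^*|\}$, which gives $|P_i^*\setminus M_i|\le5\delta|M_i|$.

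Suppose request $i$ is not spent. Take $o$ from Lemma 3.3(d) with $c^*=c_i^*$, and apply Lemma 3.4 with $\xi=8\eta\lambda_i$. Here $r\le3\lambda_i$ and $|Q_i|r^q\le\mathrm{cost}(M_i,c_i^*)$. Taking $q$-th powers and using Lemma 3.3(c),
$$\mathrm{cost}(M_i,C)\le\mathrm{cost}(M_i,c_i^*)+O(\delta^{1/q})\,\mathrm{OPT}_i+O(\eta)W_i.$$
If request $i$ is spent, Lemma 3.3(a) gives $\mathrm{cost}(M_i,C)\le5^qW_i$.

In both cases $\mathrm{cost}(M_i,C)\le\mathrm{cost}(M_i,c_i^*)+e_i$ with $e_i\ge0$. By Lemma 3.3(b) and (7), we have $\sum_ie_i=O(\delta^{1/q}+\varepsilon)\mathrm{OPT}$. Apply Lemma 3.5 with $H=P_i^*$ and $\theta=5\delta$, and sum over $i$. Since $\delta^{1/q}=O(\alpha^{1/q}+\varepsilon)$, the theorem follows. ∎

## 4 Clustering with an Arbitrary Predictor

We now assume nothing about individual labels. Let $\mathcal A$ be an algorithm without predictions that takes a graph and a multiset of $O(n)$ client vertices. We require that, with high probability, it returns at most $k$ vertices whose cost on the clients is within a constant factor $\gamma$ of the optimum.

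For $q=1$, Thorup's algorithm does this in near-linear time (Thorup, 2005; see Baker et al., 2020, for its use with a subset of clients). The whole algorithm below then runs in near-linear time.

**Algorithm 4: Repair$(R)$**

1. Choose an anchor $a_i\in P_i$ uniformly at random for each label.
2. Order the labels by decreasing $\lfloor\log_2|P_i|\rfloor$, with ties in uniformly random order. The *carrier* of a vertex $x$ is the first label $i$ with $d(x,a_i)\le2R$, if one exists.
3. For each label, attach a new leaf $z_i$ to $a_i$ by an edge of length $R$. Set $\pi(x)=z_i$ if $x$ has carrier $i$, and $\pi(x)=x$ if it has none.
4. Run $\mathcal A$ on the enlarged graph, with $|P_i|$ clients at each $z_i$ and one further client at $\pi(x)$ for each $x\in V$. Let $S$ be its output, and put $I=\{i:z_i\in S\}$.
5. Put $\delta=\min\{\varepsilon^q,1/8\}$. For $i\in I$, form the request $(Q_\delta(a_i),a_i,\rho_\delta(a_i))$ if $\rho_\delta(a_i)<2R$, and the request $(P_i,a_i,2R)$ otherwise.
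6. Run Algorithm 2 in $G$ on these requests, with $\beta=0$ and $\eta=\varepsilon\delta/\kappa^q$. Return its output together with $S\cap V$.

The full algorithm first runs $\mathcal A$ on the original instance, obtaining a solution of cost $A_0$. It stops if $A_0=0$. Otherwise it runs Algorithm 1. It then runs Repair$(R)$ independently $\Theta(\log n)$ times for each value $R^q=A_02^{-j}$, where $0\le j\le\lceil\log_2(\gamma n)\rceil$. It returns the cheapest of all these solutions.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and constant $\gamma$, this algorithm makes $O(\log^2n)$ calls to $\mathcal A$ on graphs with $O(m)$ edges. It uses additional expected time $m\cdot\mathrm{poly}(\log n/\varepsilon)$ and returns a set $C$ of at most $k$ centers. If the predictor makes at most $N$ errors, then with high probability*
$$\mathrm{cost}(V,C)\le(1+O(\varepsilon))\,\mathrm{OPT}+O(\gamma)\,\mathrm{Top}(N).$$

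The ratio is $1+O(\varepsilon)$ for a perfect predictor and $O(\gamma)$ for every predictor. If no vertex costs more than a constant times the average, the ratio is $1+O(\varepsilon+\gamma N/n)$, for $k$-means as well as $k$-median.

Some dependence on the distribution of costs is necessary. Take any instance and attach, far away, many coincident vertices with a label and a center of their own. The fraction of wrong labels becomes arbitrarily small, while the problem remains APX-hard.

### 4.1 Proof of Theorem 4.1

If $N=0$, Theorem 3.1 applies. If $A_0\le\mathrm{OPT}$, the first solution suffices. So assume $N\ge1$ and $\mathrm{OPT}<A_0\le\gamma\,\mathrm{OPT}$. Since $\mathrm{OPT}/n\le\mathrm{Top}(N)/N\le\mathrm{OPT}$, one of the values $R>0$ satisfies
$$\mathrm{Top}(N)\le NR^q\le2\,\mathrm{Top}(N).\tag{8}$$
Fix this $R$. At most $N$ vertices have $d^*(x)>R$, and any $O(N)$ vertices have total reference cost $O(NR^q)$.

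We use three terms.

- A vertex is *typical* if it is labeled correctly and $d^*(x)\le R$. At most $2N$ vertices are not typical.
- A nonempty label is *sound* if its anchor is typical, and *unsound* otherwise.
- A vertex is *regular* if it is typical and its label is sound. A regular vertex is within $2R$ of its own anchor.

With probability at least $1/2$, both of the following hold:
$$\sum_{i\text{ unsound}}|P_i|\big(R^q+d^*(a_i)^q\big)\le16NR^q,\qquad\sum_{i\text{ sound}}|P_i|\,d^*(a_i)^q\le4\,\mathrm{OPT}.\tag{9}$$
Indeed, the first sum has expectation $\sum_{x\text{ not typical}}(R^q+d^*(x)^q)\le4NR^q$, and the second has expectation at most $\mathrm{OPT}$. By Markov's inequality, each bound fails with probability at most $1/4$.

Assume (9) from now on. The unsound labels then contain at most $16N$ vertices, and at most $18N$ vertices are not regular.

The main difficulty is that unsound labels may be the carriers of far more than $N$ regular vertices. We show that such labels can be kept cheaply, by dropping small sound labels in their place.

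**Lemma 4.2.** *The instance in step 4 has a solution with at most $k$ centers and cost $O(NR^q)$.*

*Proof.* Write $i\prec j$ if label $i$ precedes label $j$ in step 2. In that case $|P_j|\le2|P_i|$.

*A forest of labels.* A regular vertex of $P_j$ has a carrier, which is $j$ or an earlier label. Call a sound label $j$ a *donor* if one of its regular vertices has a carrier $i\ne j$. Fix one such $i$ as the parent of $j$. Then $i\prec j$ and $d(a_i,a_j)\le4R$.

For each unsound label that has children, call its earliest child its *heir*. Make the heir a root, and make it the parent of the other children. The heirs contain at most $32N$ vertices in total. We now have a forest on the sound labels. Every donor that is not an heir has an earlier, sound parent whose anchor is within $8R$ of its own.

*The labels to drop.* List the unsound labels from earliest to latest as $u_1,\dots,u_t$. List the donors that are not heirs from latest to earliest as $y_1,\dots,y_{t'}$. Let $p$ be the largest integer with $0\le p\le\min\{t,t'/2\}$ such that $p=0$ or $u_p\prec y_{2p}$.

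Drop $u_{p+1},\dots,u_t$. Also drop $p$ labels among $y_1,\dots,y_{2p}$ whose depths in the forest have the same parity. Exactly $t$ labels are dropped, and the parent of a dropped sound label is not dropped.

Let $Y$ consist of $y_1,\dots,y_{2p}$ and, if $p<t$, all labels $y_l$ with $u_{p+1}\prec y_l$. By the maximality of $p$, we have $Y\subseteq\{y_1,\dots,y_{2p+1}\}$. For $l\le p$, charge $y_{2l-1}$ and $y_{2l}$ to $u_l$. If $y_{2p+1}\in Y$, charge it to $u_{p+1}$. Each label is charged to an earlier unsound label, which receives at most two charges. So the labels in $Y$ contain at most $64N$ vertices.

Consider a regular vertex of $P_j$ whose carrier $i$ is dropped. If $i=j$, then $j\in Y$. Otherwise $j$ is a donor with $i\prec j$, so $j$ is an heir or belongs to $Y$. Including the vertices that are not regular, only $O(N)$ vertices have a dropped carrier or no carrier.

*The solution.* Let $S^\circ$ contain $z_i$ for every nonempty label that is not dropped, and $c_i^*$ for every $i\in\{1,\dots,k\}$ that is not sound. The number of leaves chosen equals the number of sound labels, so $|S^\circ|\le k$.

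Every reference center is within $10R$ of $S^\circ$. In the worst case, that of a dropped sound label, go through its anchor and its parent's anchor to the parent's leaf. Hence $d(x,S^\circ)\le d^*(x)+10R$ for all $x\in V$.

The client at $\pi(x)$ costs nothing if $x$ has a carrier that is not dropped. For each of the other $O(N)$ vertices it costs at most $(d^*(x)+13R)^q$. These costs sum to $O(NR^q)$.

The $|P_i|$ clients at $z_i$ cost nothing unless $i$ is dropped. In that case they cost at most $|P_i|(d^*(a_i)+11R)^q$. Over the unsound labels this sums to $O(NR^q)$, by (9). The dropped sound labels belong to $Y$ and have $d^*(a_i)\le R$, so they also contribute $O(NR^q)$. ∎

*Proof of Theorem 4.1.* Let $Z$ be the cost of $S$ on the instance in step 4. By Lemma 4.2, with high probability $Z=O(\gamma NR^q)$. Let $C$ be the output of Repair$(R)$. It has at most $|I|+|S\cap V|\le k$ elements.

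Let $H_i$ be the set of regular vertices of $P_i$, and put $N_i=|P_i\setminus H_i|$. Then $\sum_iN_i\le18N$.

*The weights of the requests.* Every scale satisfies $\lambda_i=\min\{2R,\rho_\delta(a_i)\}$. If $N_i>\delta|P_i|$, then $W_i\le(2R)^qN_i/\delta$. Otherwise $i$ is sound, and Lemma 3.6 gives $W_i\le|P_i|\kappa^q(h_i+d^*(a_i))^q$. By (9),
$$\eta\sum_{i\in I}W_i=O(\varepsilon)\,(\mathrm{OPT}+NR^q).\tag{10}$$

*Regular vertices of retained labels.* Let $I'$ be the set of $i\in I$ with $N_i\le|P_i|/2$. For $i\in I'$, put $M_i=H_i\cap Q_i$. For both kinds of request we have $M_i\subseteq B(a_i,\lambda_i)$. Also $|M_i|\ge|P_i|/4$ and $|H_i\setminus M_i|\le2\delta|P_i|\le8\delta|M_i|$.

Suppose request $i$ is not spent. Since $\beta=0$, the objective $\Phi_{Q_i}$ is the ordinary normalized $q$-norm. The functions involved are at most $4\lambda_i\le8R$. Parts (c) and (d) of Lemma 3.3, with $c^*=c_i^*$, give
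$$\begin{aligned}\mathrm{cost}(M_i,C)&\le\sum_{x\in Q_i}f_{c_i}(x)^q\le\sum_{x\in Q_i}f_o(x)^q+O(\eta)W_i\\&\le\mathrm{cost}(M_i,c_i^*)+N_i(8R)^q+O(\eta)W_i.\end{aligned}$$
If request $i$ is spent, then $\mathrm{cost}(M_i,C)\le5^qW_i$.

Apply Lemma 3.5 with $H=H_i$ and $\theta=8\delta$, and sum using Lemma 3.3(b) and (10). This yields
$$\sum_{i\in I'}\mathrm{cost}(H_i,C)\le(1+O(\varepsilon))\,\mathrm{OPT}+O(NR^q).\tag{11}$$

*The remaining vertices.* If $i\notin I$, every client at $z_i$ pays at least $R^q$ in $S$. So the labels outside $I$ contain at most $Z/R^q$ vertices. The labels in $I\setminus I'$ contain at most $36N$ vertices, and at most $18N$ vertices are not regular. Thus (11) covers all but $O(\gamma N)$ vertices.

By Lemma 3.3(a), every element of $S$ is within $9R$ of $C$. Also $d(x,\pi(x))\le3R$. Hence
$$d(x,C)\le d(\pi(x),S)+12R\qquad\text{for all }x\in V.$$
The remaining vertices therefore cost $O(Z+\gamma NR^q)=O(\gamma NR^q)$. Together with (8) and (11), this proves the cost bound with probability $1/2-O(1/n)$ for one run. The repetitions give high probability.

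*Running time.* Only step 2 needs an argument, and we use the least-element lists of Cohen (1997). Process the anchors in order. From each, run Dijkstra's algorithm up to radius $2R$, scanning a vertex only if it is strictly closer to this anchor than to all earlier ones.

A vertex $x$ is reached by the search from its carrier. Otherwise, a vertex on the shortest path to $x$ would be pruned, which would put an earlier anchor within $2R$ of $x$. Within each of the $O(\log n)$ size classes the order is random, so the distance of a vertex improves $O(\log n)$ times per class in expectation. Step 2 therefore takes expected time $m\cdot\mathrm{polylog}\,n$. ∎

## 5 Lower Bound for Label-by-Label Algorithms

Given exact labels, the algorithm of Fan and Shin returns an optimal center for each label separately. We show that even a rough version of this task takes quadratic time for general partitions. So Corollary 3.2 has no label-by-label counterpart.

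A uniformly random $c\in P$ satisfies $\mathbb E\,\mathrm{cost}(P,c)\le2^q\,\mathrm{opt}(P)$. This follows from $d(x,c)^q\le2^{q-1}(d(x,c^*)^q+d(c,c^*)^q)$, where $c^*$ is an optimal center of $P$. That factor is the best possible.

**Theorem 5.1.** *Assume SETH for bounded-error algorithms, and let $\delta\in(0,1)$. No algorithm running in time $O(m^{2-\delta})$ can, given a graph and a partition $P_1,\dots,P_k$ of its vertices, output $c_1,\dots,c_k$ with*
$$\mathbb E\,\mathrm{cost}(P_i,c_i)\le(2^q-\delta)\,\mathrm{opt}(P_i)\qquad\text{for every }i.$$

We reduce from the following problem. Its hardness is proved by a deterministic reduction, so it applies to bounded-error algorithms under the corresponding form of SETH.

**Lemma 5.2 (Abboud et al., 2017, Theorem 1.3).** *Let $\mathcal F$ and $\mathcal H$ be families of $\nu$ subsets each of a universe $U$ of size $\nu^{o(1)}$, where all sets in $\mathcal H$ have size $s$. Assuming SETH, for every $\delta'>0$, no algorithm running in time $O(\nu^{2-\delta'})$ distinguishes the following cases:*

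- *(Completeness) $H\subseteq F$ for some $F\in\mathcal F$ and $H\in\mathcal H$.*
- *(Soundness) $|F\cap H|\le s/2^{(\log\nu)^{1-o(1)}}$ for all $F\in\mathcal F$ and $H\in\mathcal H$.*

*Proof of Theorem 5.1.* Choose constants $\zeta>0$ and $L\ge1$ such that
$$(1-\zeta)(2L)^q>(2^q-\delta)(L+1)^q.\tag{12}$$
By duplicating every element a constant number of times, we may assume $s\ge1/\zeta$.

Build a graph with one vertex for each $u\in U$ and each $F\in\mathcal F$, as follows.

- Join $F$ to each $u\in F$ by an edge of length $L$.
- Add a root, joined to all of these vertices by edges of length $2L$.
- For each $H\in\mathcal H$ and $u\in H$, attach a leaf $(H,u)$ to $u$ by an edge of length $1$.

The $s$ leaves of $H$ form a label $P_H$. All other vertices form one further label. The graph has $m=\nu^{1+o(1)}$ edges.

Call a vertex a *witness for $H$* if it is a set $F\in\mathcal F$ with $|F\cap H|>\zeta s$. An element $u$ is at distance at least $2L$ from every other element, from the root, and from every set that does not contain it. So a vertex that is not a witness for $H$ is at distance less than $2L$ from at most $\zeta s$ leaves of $P_H$. As a center for $P_H$, it costs at least $(1-\zeta)s(2L)^q$.

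In the completeness case, some $H$ has $\mathrm{opt}(P_H)\le s(L+1)^q$. By (12) and Markov's inequality, the center returned for $P_H$ is a witness with probability bounded below by a positive constant. In the soundness case there are no witnesses once $\nu$ is large.

Checking whether any returned center is a witness for its label takes time $\nu^{1+o(1)}$. A constant number of runs therefore distinguishes the two cases in time $\nu^{2-\delta+o(1)}$, contradicting Lemma 5.2. ∎
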